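# Noise Restores Neural Collapse in the Nonlinear Extended Unconstrained Features Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained far past zero error tend to exhibit "neural collapse" (NC): each class is mapped to one feature vector, and these vectors form a symmetric frame aligned with the last layer. NC is optimal in the plain unconstrained features model (UFM). Tirer and Bruna added a ReLU layer to this model and conjectured that NC remains optimal, but added layers turn out to reward low-rank alternatives. In this paper, we show that in their model the advantage of these alternatives disappears under noise. We add Gaussian noise of any fixed standard deviation $\tau>0$ before the ReLU and let the number of classes $K$ grow. For every width $d\ge K$, there is a sharp threshold $1/(2\tau K\sqrt{2\log K})$ for the weight decay. Above it, the optimal output vanishes. Below it, every sufficiently accurate minimizer collapses asymptotically to an orthogonal frame, with each neuron serving a single class. The structure is forced only in the deepest features. The proof rests on a sharp nuclear norm inequality for noisy ReLU layers, which we derive from the strong converse for the Gaussian channel.

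## 1. Introduction

Papyan et al. (2020) found that long training drives the last features of a deep classifier to a simple geometry. The within-class variability vanishes, the class means form a symmetric frame, and the classifier aligns with this frame. The standard explanation is the UFM (Mixon et al., 2020), in which the features are free variables and NC is the global optimum.

To study collapse across depth, Tirer & Bruna (2022) placed a ReLU layer between the free features and the classifier. They proved collapse to an orthogonal frame (OF) under an assumption on nuclear norms, which they conjectured to hold automatically. They also considered noisy features, proved that in the plain UFM the noise only attenuates the optimal classifier, and suggested that extended models behave similarly.

Later work questioned the optimality of NC itself. With enough layers and classes, weight decay prefers low-rank features that the last ReLU expands to full rank (Súkeník et al., 2024). Those constructions use noiseless features. We show that in the two-layer model noise does much more than attenuate the weights: it changes the optimal geometry and makes it collapse.

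Our contributions are the following:

- For any fixed number of classes and any noise distribution of finite variance, we prove that the bias-free model collapses to an OF as the weight decay vanishes.
- For many classes and Gaussian noise, we find the sharp weight decay threshold, the optimal value to second order, and the geometry of all near-minimizers. No upper bound on the width is needed.
- We prove a sharp inequality that replaces the nuclear norm assumption. A noisy ReLU layer pays $\sqrt{2\log K}+s$ in nuclear norm for each output direction with signal-to-noise amplitude $s$.

## 2. Background and Related Work

Consider $K$ classes with $n$ samples each, and labels $Y=I_K\otimes\mathbf 1_n^\top$. Write $\sigma(z)=z_+=\max\{z,0\}$, and let $s_1(X)\ge s_2(X)\ge\dots$ be the singular values of $X$, padded with zeros. The nonlinear extended UFM minimizes

$$\frac1{2Kn}\|W_2\sigma(W_1H_1)-Y\|_F^2+\mathcal R,\tag{1}$$

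$$\mathcal R=\frac{\lambda_{W_2}}2\|W_2\|_F^2+\frac{\lambda_{W_1}}2\|W_1\|_F^2+\frac{\lambda_{H_1}}2\|H_1\|_F^2,$$

over $W_2\in\mathbb R^{K\times d}$, $W_1\in\mathbb R^{d\times d_1}$ and $H_1\in\mathbb R^{d_1\times Kn}$. We say that the weight decay is *common* if $\lambda_{W_2}=\lambda_{W_1}=n\lambda_{H_1}=\lambda$.

NC is optimal in the plain UFM (Zhu et al., 2021; Zhou et al., 2022) and in its deep linear version with MSE loss (Dang et al., 2023). For (1), Tirer & Bruna (2022) assumed that $\|\sigma(W_1H_1)\|_*=\|W_1H_1\|_*$ at the minimizer. Súkeník et al. (2023) removed this assumption for two classes, and noted that ReLU can increase the nuclear norm. Súkeník et al. (2024) showed that NC is suboptimal with three or more layers and enough classes. Garrod et al. (2026) found a related low-rank bias under cross-entropy.

**The noiseless model.** For comparison with our results, we note that the idea of Súkeník et al. (2024) already applies to (1) when $K$ is large. Let $T$ be a Hadamard matrix of order $\sqrt K$. Index the classes by pairs $(k,k')$, and take $4K$ neurons with pre-activations $\pm T_{jk}\pm T_{j'k'}$. This matrix has rank at most $2\sqrt K$ and nuclear norm at most $4K^{5/4}$. Since $|x+y|-|x-y|=2xy$ for $x,y\in\{\pm1\}$, a classifier of Frobenius norm one fits the labels exactly. After rescaling, the objective under common weight decay is at most $4\lambda K^{5/6}$.

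In contrast, features $sO$ and classifier $aO^\top$, with $O$ a non-negative OF, cost at least

$$\tfrac12(1-as)^2+\lambda K(a^2/2+s)\ge\min\{1/8,\ 0.9\lambda K\}.$$

So without noise, and for $\lambda\le1/K$, NC loses by a factor of order at least $K^{1/6}$.

**Noise and shared neurons.** Solutions in which neurons are shared among many features are studied under the name superposition (Elhage et al., 2022; Hänni et al., 2024). Elhage et al. report preliminary evidence that superposition does not pay when neurons are charged per activation, which is close to the mechanism of our Theorem 3.2. Noise is known to act as a regularizer (Bishop, 1995; Camuto et al., 2020) and to promote sparse activations (Bricken et al., 2023). With an unrestricted decoder, the simplex is an optimal code for Gaussian noise (Papyan et al., 2020, for small noise; Mulgund, 2026). These works do not characterize the minimizers of a weight-decayed ReLU model with many classes.

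## 3. NC for the Extended UFM with Noisy Features

As in Section 5 of Tirer & Bruna (2022), we model features as class means plus i.i.d. noise. We add the noise to the pre-ReLU features, and we keep the means free. The objective is

$$\frac1{2Kn}\mathbb E\big\|W_2\,\sigma(W_1H_1+b_1\mathbf 1^\top+E)+c\mathbf 1^\top-Y\big\|_F^2+\mathcal R,\qquad H_1=\overline H\otimes\mathbf 1_n^\top,\tag{2}$$

where the entries of $E$ are i.i.d. with mean zero and variance $\tau^2>0$.

It is convenient to measure everything in units of the noise. Put $\kappa_0=(\lambda_{W_1}/(n\lambda_{H_1}))^{1/4}$ and

$$A=\tau W_2,\quad W=\frac{\kappa_0W_1}{\sqrt\tau},\quad H=\frac{\overline H}{\kappa_0\sqrt\tau},\quad b=\frac{b_1}\tau,\quad Z=WH+b\mathbf 1^\top.$$

Then $2K$ times (2) equals

$$F=\mathcal L+\theta\|A\|_F^2+\mu N,\tag{3}$$

$$\mathcal L=\mathbb E\|A\sigma(Z+G)+c\mathbf 1^\top-I_K\|_F^2,\qquad N=\tfrac12\big(\|W\|_F^2+\|H\|_F^2\big).$$

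Here $G\in\mathbb R^{d\times K}$ is the standardized noise. The parameters that govern the problem are

$$\theta=\frac{K\lambda_{W_2}}{\tau^2},\qquad\mu=2K\tau\sqrt{n\lambda_{W_1}\lambda_{H_1}},\qquad\Delta=(2/\mu)^{1/3},\qquad\beta=\sqrt{2\log K}.$$

We write $w_j^\top$ for the rows of $W$ and $h_k$ for the columns of $H$. A subscript $J$ restricts a matrix to the neurons in $J$.

**Definition 3.1 (Collapse to an OF).** A sequence of networks *collapses to an OF* if there are sets $J\subseteq[d]$ and non-negative matrices $O\in\mathbb R^{J\times K}$, with $(1-o(1))K$ orthonormal columns and the other columns zero, such that

$$\mathbb E\big\|\Delta^{-1}\sigma(Z+G)_J-O\big\|_F^2=o(K),\qquad\|\Delta A_J-O^\top\|_F^2=o(K),\qquad\|W_{J^c}\|_F^2=o(\|W\|_F^2).$$

The first condition gives vanishing within-class variability and orthogonal class means. The second gives alignment with the classifier. The third says that the excluded neurons carry a negligible share of the weights. Some exclusion is necessary, since a disconnected neuron with an arbitrary bias costs nothing. As $O$ is non-negative, each of its rows has at most one nonzero entry.

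### 3.1. The Bias-Free Case

We begin with the architecture of (1), where $b=0$ and $c=0$.

**Theorem 3.2.** *Fix $K\ge2$, $d,d_1\ge K$, and any noise distribution with mean zero and variance one. As $\mu,\theta\to0^+$, the global minimizers of the bias-free problem (3) collapse to an OF, and $\|\sigma(WH)\|_*/\|WH\|_*\to1$.*

*Proof.* See Appendix A. A neuron passes noise on every class for which it is active. This allows its weight to be divided among those classes, after which the problem separates by class. ∎

With fixed noise, the conjectured nuclear norm equality therefore holds for every $K$ in the limit of weak regularization. The theorem does not say how weak the regularization must be as $K$ or $d$ grows. Our main result answers this question.

### 3.2. The Unregularized-Bias Case

From now on the noise is Gaussian, and $b$ and $c$ are optimized. The infimum need not be attained, so we treat all near-minimizers.

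**Theorem 3.3.** *Let $K\to\infty$, and let $d\ge K$, $d_1\ge9\log^2K$, $\mu>0$ and $\theta\ge0$ depend arbitrarily on $K$. Fix $\delta\in(0,1)$.*

*(i) If $\mu\beta\le1-\delta$ and $\theta\to0$, then*

$$\inf F=K\big(\mu\beta+(3+o(1))\Delta^{-2}\big).$$

*Every sequence of networks with $F\le\inf F+o(K\Delta^{-2})$ collapses to an OF and has $\mathcal L\sim K\Delta^{-2}=o(K)$.*

*(ii) If $\mu\beta\ge1+\delta$, then $\inf F\sim K$. Every sequence with $F\le\inf F+o(K)$ has vanishing output:*

$$\mathbb E\|A\sigma(Z+G)+c\mathbf 1^\top\|_F^2=o(K).$$

*For the bias-free problem, (ii) holds as stated, and (i) holds if in addition $\mu\beta^3\to0$.*

*Proof.* See Appendix C. The value follows from a refined form of Theorem 4.1 below and a matching construction. The geometry follows from an analysis of near-equality. ∎

Consider a fixed $\tau>0$ and a common weight decay $\lambda$. Then $\theta=\mu/(2\tau^3)$, so the condition $\theta\to0$ in (i) holds automatically. The theorem becomes a dichotomy at

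$$\lambda_c=\frac1{2\tau K\sqrt{2\log K}}.$$

For $\lambda\le(1-\delta)\lambda_c$, the optimal network fits the labels and collapses. For $\lambda\ge(1+\delta)\lambda_c$, its output vanishes. No regime between the two survives in the limit, however small the fixed noise level is.

**Remark on free per-sample features.** Suppose that each column of $H_1$ in (2) is optimized separately. The objective is then the average of (2) over all choices of one column per class. So the infimum is unchanged, and at a minimizer every choice is optimal. When $b_1$ is free, an optimal choice has mean zero, since the mean can be moved into the bias. Changing the choice in one class then shows that all columns of that class coincide.

**Discussion.** Tirer & Bruna (2022) sought a model in which the frame structure appears only in the deepest features, and in which within-class variability falls with depth. Theorem 3.3 supports both properties. Every near-minimizer has an OF after the ReLU, whereas the near-minimizers of Appendix C.1 have first-level features of rank $O(\log^2K)$. The proof also shows that, on the neurons in $J$, the ReLU reduces the total within-class variance by a factor of $(1+o(1))K$.

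## 4. A Nuclear Norm Inequality for Noisy ReLU Layers

For a standardized noise variable $g$, let

$$m(z)=\mathbb E\,\sigma(z+g),\qquad q(z)=\mathbb E\,\sigma(z+g)^2,\qquad v(z)=q(z)-m(z)^2.$$

Define the noise passed by neuron $j$ and the whitened class means by

$$D_j=\sum_{k=1}^Kv(z_{jk}),\qquad S_{jk}=m(z_{jk})/\sqrt{D_j}.$$

Thus $D_j$ is a soft count of the classes that activate neuron $j$. With $\tilde A=A\operatorname{diag}(\sqrt{D_j})$, independence of the noise gives

$$\mathcal L=\|\tilde AS+c\mathbf 1^\top-I_K\|_F^2+\|\tilde A\|_F^2\ \ge\ \sum_{i=1}^{K-1}\frac1{1+s_i(S)^2}.\tag{4}$$

For the inequality, multiply the residual on the right by the projection onto $\mathbf 1^\perp$ and solve the resulting ridge regression. Fitting the labels therefore requires many large singular values of $S$. The next theorem gives their price.

**Theorem 4.1.** *Fix $\delta\in(0,1)$ and let the noise be Gaussian. If $t\ge\delta K$ and $s_t(S)\ge\delta$, then*

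$$\|WH\|_*\ \ge\ (1-o(1))\,t\,\Big(\sqrt{2\log K}+s_t(S)\Big)$$

*as $K\to\infty$, uniformly in $d,d_1,W,H,b$ and $t$.*

*Proof.* See Appendix B. The matrix $S$ depends only on the marginal noise of each neuron, so we may simulate all neurons with one shared Gaussian channel. Below amplitude $\beta$, this channel cannot distinguish $K$ messages, and the class means of all functions of its output lie near one subspace of dimension $o(K)$. Only the amplitude in excess of $\beta$ can create further directions. ∎

The bound is asymptotically attained by $WH=(\beta+s)I_K$ and $b=-\beta\mathbf 1$, for any $s\ge1$.

## 5. Conclusion

We showed that independent noise before the ReLU makes orthogonal collapse asymptotically optimal in the two-layer extended UFM. With many classes, this holds all the way up to the weight decay at which the model stops fitting the labels. The noiseless model behaves very differently, so conclusions about optimal geometry drawn from it can be fragile.

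The results have limitations. They are asymptotic, and the error terms decay slowly in $K$. They concern near-global minimizers and not training dynamics. They also use independence of the noise across neurons, which fails for noise added to $H_1$. That case, and the effect of noise on the low-rank bias of deeper models, remain open.

## A. Proof of Theorem 3.2

The function $v$ is nondecreasing, because for $z<z'$ the variable $\sigma(z+g)$ is a 1-Lipschitz function of $\sigma(z'+g)$. Also $v(0)>0$, and $v(z)\to1$ as $z\to\infty$. For $z\le0$, Cauchy–Schwarz gives $m^2\le\Pr(g>0)\,q$, where $\Pr(g>0)<1$. Hence $m(z)\le C(z_++1)\sqrt{v(z)}$ for all $z$. If $D_j=0$, we set row $j$ of $S$ to zero, and the identity in (4) remains valid.

Take $WH=\frac{\Delta K}{K-1}(I_K-\frac1K\mathbf 1\mathbf 1^\top)$ with $N=K\Delta$, and $A=I_K/\Delta$, both padded with zeros. This gives $\Delta^2F\le3K+o(1)$. So a minimizer satisfies

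$$\Delta^2\|\tilde AS-I_K\|_F^2+\|\Delta\tilde A\|_F^2+\|W\|_F^2/\Delta+\|H\|_F^2/\Delta\le3K+o(1).\tag{5}$$

Pass to a subsequence on which $\Delta\tilde A$, $W/\sqrt\Delta$, $H/\sqrt\Delta$ and $D_j$ converge, to $A^\infty,W^\infty,H^\infty$ and $D_j^\infty$. Let $Z^\infty=W^\infty H^\infty$, and let $n_j$ be the number of positive entries in its row $j$. Then $D_j^\infty\ge n_j$.

Moreover $S/\Delta\to S^\infty$, where $S^\infty_{jk}=\sigma(z^\infty_{jk})/\sqrt{D_j^\infty}$ if $n_j\ge1$. If $n_j=0$, the row is zero, by the bound on $m/\sqrt v$. By (5), $A^\infty S^\infty=I_K$.

Assign to class $k$ the weight

$$\Omega_k=\sum_{j:\,z^\infty_{jk}>0}\|w_j^\infty\|^2/D_j^\infty,\qquad\text{so that}\qquad\sum_k\Omega_k\le\|W^\infty\|_F^2.\tag{6}$$

Let $a_k^\top$ be row $k$ of $A^\infty$, and let $S_k^\infty$ be column $k$ of $S^\infty$. Then

$$1\le\|a_k\|^2\|S^\infty_k\|^2\le\|a_k\|^2\,\Omega_k\,\|h_k^\infty\|^2.$$

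By AM–GM, $\|a_k\|^2+\Omega_k+\|h_k^\infty\|^2\ge3$. Summing over $k$ and comparing with (5) forces equality everywhere. Therefore $a_k=S_k^\infty$, and $S^\infty$ has orthonormal columns. It is non-negative, so $n_j\le1$.

Equality in (6) gives $D_j^\infty=1$ on $J=\{j:n_j=1\}$, and $w_j^\infty=0$ off $J$. Thus $\sigma(Z^\infty)=S^\infty$, and Definition 3.1 holds with $O=S_J^\infty$. Finally,

$$\|\sigma(Z^\infty)\|_*=K=\langle S^\infty,Z^\infty\rangle\le\|Z^\infty\|_*\le\|W^\infty\|_F\|H^\infty\|_F=K.$$

Every subsequence has a further subsequence of this kind, which proves the theorem. ∎

## B. Proof of Theorem 4.1

From here on $K$ is large, and $C$ denotes absolute constants. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The functions $m$ and $q$ are convex and increasing, $m'=\Phi$, and $v$ increases to one. For $z\in\mathbb R$ and $x\ge0$,

$$\Phi(z)^2\le v(z),\qquad m(z)\le(z_++1)\sqrt{v(z)},\qquad\frac1{C(1+x)^3}\le e^{x^2/2}q(-x)\le x^{-3}.\tag{7}$$

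The first bound holds because $\Phi(z)=\operatorname{Cov}(\sigma(z+g),g)$. For the second, use $m^2\le q/2$ when $z\le0$, and $m/\Phi=z+\varphi/\Phi\le z+1$ when $z\ge0$. The third follows from $q(-x)=\varphi(x)\int_0^\infty y^2e^{-xy-y^2/2}dy$.

We use two standard inequalities (Horn & Johnson, 1991, Section 3.3). Weyl's is $s_{i+j-1}(X+X')\le s_i(X)+s_j(X')$. Horn's is $\prod_{i\le t}s_i(XX')\le\prod_{i\le t}s_i(X)s_i(X')$.

### B.1. A weak channel has low rank

The following lemma combines the change-of-measure proof of the strong converse (see Polyanskiy et al., 2011) with the singular value decomposition of conditional expectation (see Calmon et al., 2017).

**Lemma B.1.** *Let $x_1,\dots,x_M$ be vectors of norm at most $a$, let $\mathbf g$ be a standard Gaussian vector, and let $\kappa>0$ and $0<\zeta\le1/2$. There is a subspace $U\subseteq\mathbb R^M$ with*

$$\dim U\le\zeta^{-1}\big(e^{a^2/2+a\kappa}+Me^{-\kappa^2/2}\big)$$

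*such that every function $\phi$ with finite second moments satisfies*

$$\operatorname{dist}\Big(\big(\mathbb E\,\phi(x_k+\mathbf g)\big)_{k},\,U\Big)^2\le2\zeta\sum_k\operatorname{Var}\phi(x_k+\mathbf g).$$

*Proof.* Let $f_k$ be the density of $x_k+\mathbf g$, let $f_0$ be that of $\mathbf g$, and put $f=\sum_{k\ge1}f_k$. Define $\mathcal T:L^2(f)\to\mathbb R^M$ by $(\mathcal T\phi)_k=\int\phi f_k$. The sum of the variances equals $\|\phi\|^2-\|\mathcal T\phi\|^2$, so the singular values $t_i$ of $\mathcal T$ are at most one. With $L=e^{a^2/2+a\kappa}$,

$$\sum_it_i^2=\int\frac{\sum_{k\ge1}f_k^2}f\le\int\max_{k\ge1}f_k\le L+\sum_{k\ge1}\int_{f_k>Lf_0}f_k\le L+Me^{-\kappa^2/2}.$$

The last step holds because under $f_k$ the variable $\log(f_k/f_0)$ is normal with mean $\|x_k\|^2/2$ and variance $\|x_k\|^2$.

Let $U$ be spanned by the left singular vectors with $t_i^2>\zeta$. The other singular values satisfy $t_i^2\le2\zeta(1-t_i^2)$. Expanding $\phi$ in the right singular vectors proves the claim. ∎

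### B.2. Removing amplitude $\beta$

Set $\eta=\beta^{-3/4}$, $\beta'=\beta-2\log\beta$ and $i_0=\lceil5\eta K\rceil$. Assume that $N>0$. (If $N=0$, then $S$ has rank one and $\mathcal L\ge K-1$, so this case is trivial wherever it arises below.)

Let $\mathcal K$ be the set of classes with $\|h_k\|^2\le N/(\eta K)$. It misses at most $2\eta K$ classes. Subtract from all $h_k$ their mean over $\mathcal K$, and absorb the shift into $b$. This preserves $Z$ and does not increase $\sum_{k\in\mathcal K}\|h_k\|^2$. We use the shifted $h_k$ and $b$ from now on, while $N$ keeps its original value. In particular, $b_j$ is the mean of $z_{jk}$ over $\mathcal K$.

Put $\alpha_j=\|w_j\|$. For $k\in\mathcal K$, let $r_k$ be the smallest number of the form $(1+\eta)^i\sqrt{\eta N/K}$, with $i\ge0$ an integer, that is at least $\|h_k\|$. The $r_k$ take at most $\beta$ values, and

$$N':=\tfrac12\sum_j\alpha_j^2+\tfrac12\sum_{k\in\mathcal K}r_k^2\le(1+4\eta)N,\qquad\sqrt{\frac{\eta N}K}\le r_k\le4\sqrt{\frac N{\eta K}}.\tag{8}$$

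For $k\in\mathcal K$, define

$$u_{jk}=\langle w_j,h_k\rangle,\qquad\ell_{jk}=\alpha_jr_k,\qquad\ell_j=\max_k\ell_{jk},\qquad e_{jk}=(\ell_{jk}-\beta')_+.$$

So $e_{jk}$ is the excess amplitude. For all $k\in[K]$, let $p_{jk}=v(z_{jk})/D_j$; these sum to one over $k$. If $u_{jk}\ge0$ and $e_{jk}>0$, put

$$\chi_{jk}=\min\Big\{\frac{u_{jk}}{\ell_{jk}},\ \frac{(z_{jk})_++1}{e_{jk}}\Big\}\le1,$$

and otherwise put $\chi_{jk}=0$.

Call neuron $j$ *dense* if $D_j\ge K/\beta'^2$, and *sparse* otherwise. A sparse neuron has $z_{jk}\le0$ for some $k\in\mathcal K$, so $z_{jk}\le2\ell_j$ on all of $\mathcal K$. By (7), $q\le C(1+z_+^2)v$ and $m\le\sqrt v+Cz_+v$. Jensen's inequality then gives, for sparse $j$,

$$q(b_j)\le C(1+\ell_j^2)\frac{D_j}K,\qquad m(b_j)\le C\Big(\sqrt{\frac{D_j}K}+\ell_j\frac{D_j}K\Big).\tag{9}$$

**Lemma B.2.** *There is $R\in\mathbb R^{d\times\mathcal K}$ with $R_{jk}^2=e_{jk}^2\xi_{jk}$, where $\xi_{jk}\ge0$ and $\sum_k\xi_{jk}\le1$, such that:*

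*(a) $s_{i+i_0}(S)\le(1+C\beta^{-1/2})s_i(R)+\beta^{-4}N/K$ for all $i\ge1$.*

*(b) If $j$ is dense, then $\sum_k\xi_{jk}\le1/2$.*

*(c) If $j$ is sparse, then $\sum_{k:u_{jk}<0}\xi_{jk}\le C\beta^{-1/2}$, and whenever $u_{jk}\ge0$ we have $R_{jk}\ge0$ and $\xi_{jk}\le p_{jk}\chi_{jk}^2$.*

*Proof.* Group the classes of $\mathcal K$ by the value of $r_k$. Apply Lemma B.1 to each group, with $x_k=\beta'h_k/r_k$, $a=\beta'$, $\kappa=\log\beta$ and $\zeta=\beta^{-10}$. Since $e^{a^2/2+a\kappa}=K\beta^{-\beta}$, the direct sum $U$ of the resulting subspaces has dimension at most $\eta K$.

For each neuron $j$ and each group we choose a function $\phi$, and set

$$R_{jk}=\big(m(z_{jk})-\mathbb E\,\phi(x_k+\mathbf g)\big)/\sqrt{D_j}.$$

If $w_j=0$, take the constant $\phi=m(b_j)$ and $\xi_{jk}=0$. Otherwise let $\rho=\beta'/\ell_{jk}$, which is constant on the group, and

$$y=\langle w_j,x_k+\mathbf g\rangle/\alpha_j=\rho u_{jk}+g,$$

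where $g$ is standard normal. There are three cases.

*Case 1: $\rho\ge1$.* Take $\phi=\mathbb E_{g'}\sigma(b_j+y/\rho+\sqrt{1-\rho^{-2}}\,g')$, with $g'$ an independent standard normal. Its mean is $m(z_{jk})$, so $R_{jk}=0$, and we set $\xi_{jk}=0$. By the Hermite expansion, its variance is at most $\rho^{-2}v(z_{jk})$.

*Case 2: $\rho<1$ and $j$ is dense.* Take $\phi=\sigma(b_j+y/\rho)=\sigma(z_{jk}+g/\rho)$, whose variance is at most $\rho^{-2}$. The derivative of $\mathbb E\,\sigma(z+sg)$ in $s$ is $\varphi(z/s)\le1/2$, and $1/\rho-1=e_{jk}/\beta'$. Hence $\xi_{jk}\le1/(4\beta'^2D_j)\le1/(4K)$, which gives (b).

*Case 3: $\rho<1$ and $j$ is sparse.* Take $\phi=\sigma(b_j+y)$. Its variance is $v(b_j+\rho u_{jk})\le v(z_{jk})+q(b_j)$. Also

$$\sqrt{D_j}\,R_{jk}=m(b_j+u_{jk})-m(b_j+\rho u_{jk}),\qquad1-\rho=e_{jk}/\ell_{jk}.$$

If $u_{jk}\ge0$, this difference lies between $0$ and $\min\{(1-\rho)u_{jk}\Phi(z_{jk}),\,m(z_{jk})\}$. So (7) gives $\xi_{jk}\le p_{jk}\chi_{jk}^2$. If $u_{jk}<0$, convexity bounds its absolute value by $(1-\rho)m(b_j)$. Using (9), $\ell_{jk}>\beta'$ and $\ell_j/\ell_{jk}\le4/\eta$, we get

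$$\xi_{jk}\le\frac{m(b_j)^2}{\ell_{jk}^2D_j}\le\frac CK\Big(\beta^{-2}+\eta^{-2}\frac{D_j}K\Big)\le\frac{C\beta^{-1/2}}K.$$

This gives (c).

In all cases, the variances for neuron $j$ sum to at most $C\ell_j^2D_j$. Case 2 uses density for this, and Case 3 uses (9). By Lemma B.1, the restriction of $S$ to $\mathcal K$ equals $R$, plus a matrix with rows in $U$, plus an error of squared Frobenius norm at most

$$C\zeta\sum_j\ell_j^2\le C\beta^{-10}\frac{N^2}{\eta K}\le\beta^{-9}\frac{N^2}K.$$

At most $\eta K$ singular values of this error exceed $\beta^{-4}N/K$. The subspace $U$ and the omitted columns contribute rank at most $3\eta K$. Weyl's inequality gives $s_{i+i_0}(S)\le s_i(R)+\beta^{-4}N/K$. Finally, divide $R$ by $1+C\beta^{-1/2}$ to ensure $\sum_k\xi_{jk}\le1$. ∎

### B.3. The cost of the excess amplitude

In this subsection $\Delta$ is any positive number. Put $\omega_j=\min\{1,\alpha_j^2/\Delta\}$, and define $B$ by

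$$R_{jk}=\Delta e^{-\beta'/\Delta-1/2}\cdot e^{(\alpha_j^2/\Delta-\omega_j)/2}\cdot B_{jk}\cdot e^{r_k^2/(2\Delta)}.\tag{10}$$

Substitution gives $B_{jk}^2=\omega_j\xi_{jk}\gamma(\alpha_j,r_k)$ for $\alpha_j>0$. Here, with $x=(\alpha r-\beta')/\Delta$,

$$\gamma(\alpha,r)=\begin{cases}x_+^2\,e^{2-2x}\,e^{-(\alpha-r)^2/\Delta},&\alpha^2\ge\Delta,\\[2pt]\Delta^{-1}(r-\beta'/\alpha)_+^2\,e^{1+(2\beta'-r^2)/\Delta},&\alpha^2\le\Delta.\end{cases}\tag{11}$$

The first expression is at most one. The second is nondecreasing in $\alpha$ and agrees with the first at $\alpha^2=\Delta$. So $\gamma\le1$, and row $j$ of $B$ has squared norm at most $\omega_j$.

**Lemma B.3.** *For $0\le t\le\operatorname{rank}R$,*

$$N'\ge t(\beta'+\Delta)+\Delta\sum_{i\le t}\log\frac{s_i(R)}\Delta+\frac\Delta2\,\Xi,$$

*where $\Xi$ is the following sum of three non-negative terms:*

$$\Xi=\Big(\sum_j\omega_j-\|B\|_F^2\Big)+\sum_{i\le t}(s_i(B)-1)^2+\sum_{i>t}s_i(B)^2.$$

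*Proof.* The row and column factors in (10) are at least one. So Horn's inequality gives

$$\sum_{i\le t}\log\frac{s_i(R)}\Delta\le-t\Big(\frac{\beta'}\Delta+\frac12\Big)+\frac{N'}\Delta-\frac12\sum_j\omega_j+\sum_{i\le t}\log s_i(B).$$

Apply $\log s\le s-1=\frac12(s^2-1)-\frac12(s-1)^2$ to the last sum and rearrange. ∎

*Proof of Theorem 4.1.* The matrix $S$ depends only on $WH$ and $b$, so we may refactor $WH$ to have $N=\|WH\|_*$. Let $s=s_t(S)$. If $N\ge K(\beta+s)$, there is nothing to prove. Otherwise, Lemma B.2(a) gives $s_{t-i_0}(R)\ge(1-o(1))s$. Apply Lemma B.3 with $t-i_0$ in place of $t$ and with $\Delta=s_{t-i_0}(R)$, and then use (8). ∎

## C. Proof of Theorem 3.3

Sections C.1–C.5 prove (i). There $\Delta=(2/\mu)^{1/3}\ge\beta^{1/3}$ and $\mu\Delta=2\Delta^{-2}$. In particular, $\eta\beta$ and $\log\beta$ are $o(\Delta)$. Put $f_*=\mu\beta+3\Delta^{-2}$.

### C.1. Upper bound

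In dimension $\lceil8\log^2K\rceil$ there are unit vectors $x_1,\dots,x_K$ with $\langle x_j,x_k\rangle\le1/\beta$ for $j\ne k$. Indeed, random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Let $\ell=(\beta+\Delta)/(1-1/\beta)$. Use $K$ neurons, with

$$w_k=h_k=\sqrt\ell\,x_k,\qquad b_k=\Delta-\ell,\qquad A=I_K/\Delta,\qquad c=0.$$

Then $z_{kk}=\Delta$, and $z_{jk}\le-\beta$ for $j\ne k$. By (7),

$$\mathcal L\le K\Delta^{-2}(1+Kq(-\beta))=(1+o(1))K\Delta^{-2}.$$

Since $N=K\ell=K(\beta+\Delta+o(\Delta))$ and $\theta\to0$, we obtain $F\le K(f_*+o(\Delta^{-2}))$.

To remove the bias, append the coordinate $\sqrt{\ell-\Delta}$ to each $h_k$, and its negative to each $w_k$. This adds $K(\beta+o(\Delta))$ to $N$, which is $o(K\Delta)$ if $\mu\beta^3\to0$. In that case, bias-free near-minimizers are also near-minimizers of the problem with biases. It therefore suffices to treat the latter.

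### C.2. Lower bound

Consider any network with $\mathcal L+\mu N\le K(f_*+\Delta^{-2})$. Then $N\le K(\beta+2\Delta)$. Hence $N'\le N+o(K\Delta)$ and $\beta^{-4}N/K=o(\Delta/\beta^2)$.

Put $K_1=K-1-i_0$ and $y_i=s_i(R)/\Delta$. Let $t$ be the number of $i\le K_1$ with $y_i\ge\beta^{-2}$. By (4) and Lemmas B.2 and B.3,

$$\Delta^2(\mathcal L+\mu N)\ge\sum_{i\le t}\Big[\Delta^2\mu\beta+\frac{1-o(1)}{\Delta^{-2}+y_i^2}+2+\log y_i^2\Big]+\frac{(K_1-t)\Delta^2}{1+4\Delta^2\beta^{-4}}+\Xi-o(K).$$

Each bracket is at least $\Delta^2f_*-o(1)+C^{-1}\min\{1,(y_i-1)^2\}$. To see this when $y_i\le\Delta^{-1/2}$, note that the fraction is at least $\Delta/3$, while $\log y_i^2\ge-4\log\beta$. When $y_i>\Delta^{-1/2}$, the fraction is $x=(1-o(1))y_i^{-2}$, and the bracket equals $\Delta^2f_*+(x-1-\log x)-o(1)$.

Next, $\Delta^2/(1+4\Delta^2\beta^{-4})\ge\Delta^2f_*+1$. For $\Delta\le\beta$, this follows from $\mu\beta\le1-\delta$. For $\Delta\ge\beta$, the left side tends to infinity and the right side is at most $6$.

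Since $(i_0+1)\Delta^2f_*=o(K)$, we conclude that

$$\Delta^2(\mathcal L+\mu N-Kf_*)\ge(K_1-t)+C^{-1}\sum_{i\le t}\min\{1,(y_i-1)^2\}+\Xi-o(K).\tag{12}$$

Thus every network has $\mathcal L+\mu N\ge K(f_*-o(\Delta^{-2}))$, which determines $\inf F$.

Now fix a sequence of near-minimizers. Write $N=K(\beta+x\Delta)$ and $\mathcal L=Ky\Delta^{-2}$, so that $y+2x\le3+o(1)$. For fixed $a$ near one, the lower bound with $a\mu$ in place of $\mu$ gives $y+2ax\ge3a^{2/3}-o(1)$. Subtracting and letting $a\to1$ from both sides yields $x\to1$, and then $y\to1$. With $\Lambda=\beta+\Delta$, this gives

$$\mathcal L\sim K\Delta^{-2},\qquad N'\le(1+o(1))K\Lambda.\tag{13}$$

By (12), $t=K-o(K)$, $\Xi=o(K)$, and all but $o(K)$ of $y_1,\dots,y_K$ are $1+o(1)$. Therefore

$$s_i(S)\le(1+o(1))\Delta\quad\text{for all but }o(K)\text{ indices }i.\tag{14}$$

Pad $B$ with zero columns to size $d\times K$. The definition of $\Xi$ gives a partial isometry $Q$ of rank $K-o(K)$ with

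$$\|B-Q\|_F^2=o(K),\qquad\sum_j\omega_j=K+o(K).\tag{15}$$

### C.3. The classes served by a neuron

By (15) and Lemma B.2(b), the dense neurons have total weight $\sum\omega_j=o(K)$. By Lemma B.2(c),

$$\sum_{j\text{ sparse},\ \omega_j>0}\omega_j\Big(1-\sum_{k\in\mathcal K}p_{jk}\chi_{jk}^2\gamma(\alpha_j,r_k)\Big)=o(K).$$

Let $\varepsilon_0\to0$ sufficiently slowly. Let $\mathcal G$ consist of the neurons in this sum whose parenthesis is at most $\varepsilon_0^2$. By Markov's inequality, $\sum_{j\in\mathcal G}\omega_j\sim K$. For $j\in\mathcal G$, the set

$$T_j=\{k\in\mathcal K:\chi_{jk}^2\gamma(\alpha_j,r_k)\ge1-\varepsilon_0\}$$

satisfies $\sum_{k\notin T_j}p_{jk}\le\varepsilon_0$. All estimates below are uniform over $j\in\mathcal G$ and $k\in T_j$.

Since $\gamma\to1$, formula (11) gives

$$r_k^2\sim\Lambda,\qquad\alpha_j^2\sim\omega_j\Lambda,\qquad e_{jk}\sim\sqrt{\omega_j}\,\Delta\to\infty.\tag{16}$$

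Indeed, if $\omega_j=1$, then $e_{jk}\sim\Delta$ and $(\alpha_j-r_k)^2=o(\Delta)$. If $\omega_j<1$, then also $\gamma(\sqrt\Delta,r_k)\to1$, which forces $r_k^2\sim\Delta\sim\Lambda$. Comparing the two values of $\gamma$ gives $\beta'=o(\alpha_jr_k)$, and (16) follows. Note that this second case requires $\beta=o(\Delta)$.

Since $\chi_{jk}\to1$, we also have

$$u_{jk}\sim\ell_{jk},\qquad\|w_j/\alpha_j-h_k/r_k\|\to0,\qquad z_{jk}\ge(1-o(1))e_{jk}.\tag{17}$$

In particular $v(z_{jk})\to1$ on $T_j$, so

$$D_j\sim|T_j|,\qquad\sum_{k\notin T_j}v(z_{jk})=o(|T_j|).\tag{18}$$

Let $B^\circ$ have rows $\sqrt{\omega_j/|T_j|}\,\mathbf 1_{T_j}^\top$ for $j\in\mathcal G$, and zero rows otherwise. Lemma B.2(c) gives $0\le B_{jk}\le(1+o(1))B_{jk}^\circ$ on the support of $B^\circ$. It also shows that the squares of the other entries of $B$ sum to $o(K)$. Both matrices have squared Frobenius norm $K+o(K)$. Hence $\|B^\circ-B\|_F^2=o(K)$, and so $\|B^\circ-Q\|_F^2=o(K)$.

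For the orthogonal projection $P_U$ onto a subspace $U$, we have $\|QP_U\|_F^2\le\dim U$. This yields a counting principle:

$(\star)$ *If a set of rows of $B^\circ$ has total squared distance $o(K)$ from a subspace $U$, then these rows have total squared norm at most $\dim U+o(K)$.*

### C.4. Almost every neuron serves one class

By passing to subsequences, we may assume that either $\Delta/\beta$ is bounded away from zero or $\Delta=o(\beta)$. We first handle neurons whose threshold is too low, which we call *crowded*. In the first regime no neuron is called crowded, and we set $U=\{0\}$.

**Crowded neurons.** Suppose that $\Delta=o(\beta)$. Then $\omega_j=1$ and $\alpha_j^2\sim\beta$ on $\mathcal G$. By Section C.3, we can choose $\varepsilon\to0$, with $\varepsilon\ge1/\beta$, such that for $k\in T_j$,

$$\|w_j/\alpha_j-h_k/r_k\|^2\le\varepsilon,\qquad(\alpha_j-r_k)^2\le\varepsilon\Delta,\qquad z_{jk}\ge\ell_{jk}-\beta-\varepsilon\Delta.$$

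Put $\psi_j=\min\{\beta,(\beta+b_j)_+\}$. Since $u_{jk}=z_{jk}-b_j$ and $\ell_{jk}-u_{jk}=o(\beta)$, we get

$$0\le\ell_{jk}-u_{jk}\le\psi_j+\varepsilon\Delta,\qquad\|h_k-w_j\|^2\le2\psi_j+3\varepsilon\Delta.\tag{19}$$

Call $j\in\mathcal G$ crowded if $\psi_j\ge\sqrt\varepsilon\,\Delta$. For such $j$ and $k\in T_j$, we have $\|h_k-w_j\|^2\le3\psi_j$. The component of $h_k-w_j$ along $w_j$ is

$$(r_k-\alpha_j)-(\ell_{jk}-u_{jk})/\alpha_j=o\big(\sqrt{\psi_j}\big).$$

Moreover $\ell_j\le C\beta^2$ and $b_j\ge\psi_j-\beta$. So (9) and (7) give $D_j\ge C^{-1}\beta^{-7}e^{\beta\psi_j/2}$. As $\beta\psi_j\ge\sqrt\beta$, it follows that $\log|T_j|\ge\beta\psi_j/3$. A crowded neuron thus serves many classes that lie close together. We show that such neurons span few directions.

Choose a maximal family of disjoint *blocks* $\mathcal B$, each contained in $T_j$ for some crowded $j$ and satisfying $|\mathcal B|\ge|T_j|^{1/2}$. By maximality, the blocks cover all but $o(|T_{j'}|)$ elements of $T_{j'}$, for every crowded $j'$.

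Fix a block $\mathcal B$ and its neuron $j$. Let $\Gamma$ be the symmetric map that multiplies by $2\sqrt\beta$ along $w_j$, and by $4\sqrt{\varepsilon\beta}$ on $w_j^\perp$. For $k\in\mathcal B$, the vectors $x_k=\Gamma(h_k-w_j)$ satisfy

$$\|x_k\|^2=o(\beta\psi_j)=o(\log|\mathcal B|).$$

Lemma B.1, with $\kappa=\sqrt{\log|\mathcal B|}$ and $\zeta=|\mathcal B|^{-1/4}$, gives a subspace of $\mathbb R^{\mathcal B}$ of dimension $o(|\mathcal B|)$. The direct sum $U$ of these subspaces over all blocks has dimension $o(K)$.

Suppose that $T_{j'}$ meets $\mathcal B$. Then the unit directions of $w_j$ and $w_{j'}$ differ by at most $2\sqrt\varepsilon$. Since $\alpha_{j'}^2\le2\beta$, we have $\|\Gamma^{-1}w_{j'}\|^2\le\frac12+\frac12=1$. Hence, for every $k\in\mathcal B$,

$$\langle\Gamma^{-1}w_{j'},x_k+\mathbf g\rangle+\langle w_{j'},w_j\rangle+b_{j'}$$

equals $z_{j'k}$ plus Gaussian noise of variance at most one. Add independent noise to bring the variance to one, apply $\min\{\sigma(\cdot),1\}$, and average over the added noise. The result is a function of $x_k+\mathbf g$ whose variance is at most $v(z_{j'k})$ and whose mean is

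$$\bar m(z_{j'k})=\mathbb E\min\{\sigma(z_{j'k}+g),1\}.$$

This mean tends to one on $T_{j'}$, and $\bar m^2\le\Phi^2\le v$ everywhere.

For crowded $j'$, take the vector equal to $\bar m(z_{j'k})$ on the blocks that meet $T_{j'}$, and zero elsewhere. By (18), its squared distance from $\mathbf 1_{T_{j'}}$ is $o(|T_{j'}|)$. By Lemma B.1, so is its squared distance from $U$. Therefore the crowded rows of $B^\circ$ have total squared distance $o(K)$ from $U$.

**The other neurons.** Let $j,j'\in\mathcal G$ be uncrowded, and let $k\in T_j\cap T_{j'}$ and $k'\in T_j$. We claim that $z_{j'k'}>0$.

If $\Delta/\beta$ is bounded away from zero, (16) and (17) give $\|h_k-h_{k'}\|=o(\sqrt\Lambda)$. Hence $z_{j'k'}-z_{j'k}=o(e_{j'k})$. If $\Delta=o(\beta)$, write

$$z_{j'k'}-z_{j'k}=\langle w_{j'}-w_j,\,h_{k'}-h_k\rangle+u_{jk'}-u_{jk}.$$

By (19), the four vectors are within $o(\sqrt\Delta)$ of each other. By (16) and (19), both $u_{jk}$ and $u_{jk'}$ equal $\Lambda+o(\Delta)$. So the difference is again $o(e_{j'k})$. In both regimes the claim follows from (17).

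By the claim and (18), $|T_j\setminus T_{j'}|=o(|T_{j'}|)$, and the same holds with $j$ and $j'$ exchanged. So two uncrowded sets are either disjoint, or their normalized indicator vectors differ by $o(1)$.

**Counting.** Choose a maximal disjoint family $\mathcal F$ among the uncrowded sets $T_j$. The rows of $B^\circ$ have total squared distance $o(K)$ from the span of $U$ and the indicators of the members of $\mathcal F$. By $(\star)$, $|\mathcal F|\ge K-o(K)$. The members are disjoint nonempty subsets of $[K]$, so only $o(K)$ of them have more than one element.

The normalized indicator of a set with two or more elements is not close to that of a singleton. So the rows with $|T_j|\ge2$ have total squared distance $o(K)$ from a subspace of dimension $o(K)$. By $(\star)$ again, their total weight is $o(K)$. Therefore

$$J=\{j\in\mathcal G:|T_j|=1\}\qquad\text{satisfies}\qquad\sum_{j\in J}\omega_j\sim K.$$

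### C.5. The features and the weights

The matrix $B_J^\circ$ is non-negative and has one nonzero entry per row, so its columns are orthogonal. Padded with zero rows, it is within $o(\sqrt K)$ of $Q$ in Frobenius norm. Hence its column norms differ from one by a total squared error of $o(K)$. Normalizing its nonzero columns gives a matrix $O$ as in Definition 3.1, with $\|O-B_J^\circ\|_F^2=o(K)$.

**Features.** Let $j\in J$ and $T_j=\{k\}$. By (18), $D_j\to1$ and all other $z_{jk'}$ are negative. Since $q\le2v$ on the negative axis, $\sum_{k'\ne k}q(z_{jk'})=o(1)$.

The mean of $z_{jk'}$ over $\mathcal K\setminus\{k\}$ is $\bar z=b_j-u_{jk}/(|\mathcal K|-1)$. Jensen's inequality gives $q(\bar z)=o(1/K)$, so $\bar z\le1-\beta$ by (7). Thus

$$z_{jk}\le(1+3/K)\ell_{jk}+1-\beta\le(1+o(1))e_{jk}.$$

With (16) and (17), this gives $z_{jk}\sim\sqrt{\omega_j}\Delta\to\infty$. So row $j$ of $\sigma(Z+G)-\Delta B^\circ$ has expected squared norm $o(\omega_j\Delta^2)$. Summing over $J$ proves the first condition of Definition 3.1. It also gives $\|S_J-\Delta O\|_F^2=o(K\Delta^2)$.

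**Classifier.** By the last estimate and (14), there is a subspace $V\subseteq\mathbf 1^\perp$ of codimension $o(K)$ whose unit vectors $x$ satisfy

$$\|Sx\|\le(1+o(1))\Delta,\qquad\|Ox\|=1,\qquad\|(S_J-\Delta O)x\|=o(\Delta).$$

These imply $\|S_{J^c}x\|=o(\Delta)$. Padding $O$ with zero rows, we get $\|(S-\Delta O)P_V\|_{\rm op}=o(\Delta)$.

By (4) and (13), $\|\Delta\tilde A\|_F^2\le K+o(K)$ and $\|\tilde ASP_V-P_V\|_F^2=o(K)$. Hence

$$\operatorname{tr}(\Delta\tilde AO)=\operatorname{tr}(\tilde ASP_V)+o(K)=K+o(K).$$

Expanding the square gives $\|\Delta\tilde A-O^\top\|_F^2=o(K)$. Since $D_j\to1$ on $J$, the second condition follows.

**Excluded neurons.** By (16), $\sum_{j\in J}\alpha_j^2\sim K\Lambda$. Also $K-o(K)$ classes lie in some $T_j$, so $\sum_kr_k^2\ge(1-o(1))K\Lambda$. Now (13) gives $\sum_{j\notin J}\alpha_j^2=o(K\Lambda)$. This is the third condition, and (i) is proved.

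### C.6. Above the threshold

The zero network has $F=K$. Consider any network with $F\le K+o(K)$, with or without biases. Then $N\le2K\beta$. Let $t$ be the number of singular values of $R$ that are at least $1/\beta$.

Lemma B.3 at scale $1/\beta$ gives $N'\ge t\beta'$, so $\mu N\ge(1+\delta-o(1))t$. By (4) and Lemma B.2(a), the loss is at least $K-t-o(K)$ for every choice of $A$ and $c$. Hence $F\ge K+\delta t-o(K)$. This gives $\inf F\sim K$ and $t=o(K)$.

Finally, let $X=A\sigma(Z+G)+c\mathbf 1^\top$. We have $\mathbb E\|X-I_K\|_F^2\le K+o(K)$. The loss bound for $(A/2,c/2)$ gives $\mathbb E\|X/2-I_K\|_F^2\ge K-o(K)$. Therefore

$$\tfrac12\mathbb E\|X\|_F^2=\mathbb E\|X-I_K\|_F^2+K-2\,\mathbb E\|X/2-I_K\|_F^2\le o(K),$$

which proves (ii). ∎
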